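# A COUNTING PROOF OF COST CONVEXITY IN INTEGER CAPACITY EXPANSION AND PRODUCTION PLANNING

Claude

*Autonomous unpublished manuscript*

## Abstract

Barchi's single-product capacity expansion and production-inventory model, with linear costs and no backordering, is solved by enumerating overcapacities. His main theorem states that optimal total cost is convex in the overcapacity of one period when the earlier overcapacities are fixed and the later ones are held at their lower bounds, provided those bounds are positive. The theorem is proved here by counting. The units made under two optimal schedules are put in chronological order and dealt alternately into two new schedules. No linear relaxation, transportation problem or unimodularity theorem is used. The same proof covers the model in which capacity can be scrapped for less than its purchase cost.

## Chapter I

### I.1 Introduction

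Convexity of the optimal cost in the available resources has long been a working tool of linear programming. Its proof consists of averaging two optimal solutions. In an integer program the average need not be a solution, and the property can fail.

Barchi (Barchi 72) showed that the property survives in an integer model of capacity planning, and he based fathoming rules on it. His main result is Theorem 2.3 of that thesis, with Theorem 2.6 as its counterpart when capacity may decrease. This note proves both from the definitions. Instead of averaging two schedules, the proof shares out their units.

### I.2 Problem Formulation

A plant must meet known integer demands $d_1,\dots,d_N$ on time, starting with integer capacity $W_0\ge0$ and integer inventory $v_0\ge 0$. For period $i$ let

- $x_i$ = production, at unit cost $p_i$
- $v_i$ = closing inventory, at unit cost $h_i$
- $w_i$ = capacity added, at unit cost $c_i$
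- $r_i$ = capacity scrapped, at unit salvage value $f_i<c_i$
- $W_i$ = capacity installed, at unit maintenance cost $m_i$.

The problem is

$$\min\ \sum_{i=1}^N\,[\,p_ix_i+h_iv_i+c_iw_i-f_ir_i+m_iW_i\,]$$

subject to

$$W_i=W_{i-1}+w_i-r_i,\qquad x_i\le W_i,\qquad v_i=v_{i-1}+x_i-d_i\qquad i=1,\dots,N$$

with all variables non-negative integers. The final inventory $v_N$ may be either prescribed or free. This is Barchi's capacity increase-decrease (CIDPI) model. His capacity expansion (CPI) model is the case in which every $r_i$ is fixed at zero.

### I.3 Related Literature

Barchi rewrites the production-inventory part as a transportation problem, following Bowman (Bowman 56). He invokes unimodularity to drop the integer restrictions and then proves convexity for the resulting linear program. Separate inductions for the two models follow the movement of the lower bounds. A journal version exists (Barchi et al. 75), but the comparisons and theorem numbers here refer to the thesis.

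The convexity step can be shortened by quoting general theory. One may combine convexity of linear programming values with the integrality theorem of Hoffman and Kruskal (Hoffman-Kruskal 56). One may instead combine the integer decomposition property of totally unimodular systems (Baum-Trotter 78) with Ligthart's recent equivalence between that property and convexity of integer value functions along lines (Ligthart 26, Proposition 7). In both routes a general theorem deals with integrality, and the constraint matrix must be shown to satisfy its hypothesis. Ligthart's Lemma 6, which replaces two solutions by two solutions of the midpoint problem, is the closest in outline to the argument below.

The dealing operation is also known. It is the sorting operation of Sturmfels (Sturmfels 96), and Lam and Postnikov show that it preserves integer bounds on sums of consecutive coordinates (Lam-Postnikov 07, Theorem 3.1). In cumulative coordinates it rounds an average up and down, as in discrete midpoint convexity (Murota 03; Moriguchi et al. 17). The contribution of this note is the observation that this one operation replaces the linear programming and integrality theory in Barchi's theorem. None of the results just cited is assumed.

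### I.4 Plan of the Work

Section II.1 defines the quantities in the theorem, and section II.2 proves it. Chapter III gives conclusions and an extension.

## Chapter II

### II.1 Transformation of the Models

Fix a capacity plan $\bar W=(W_1,\dots,W_N)$. The problem then splits into two parts.

The first is the least *capacity cost* $C(\bar W)$. Put $\Delta_i=W_i-W_{i-1}$. In the CPI model $C(\bar W)=\sum_i[c_i\Delta_i+m_iW_i]$. In the CIDPI model, buying and scrapping in the same period is wasteful because $f_i<c_i$, so

$$C(\bar W)=\sum_{i=1}^N[\max(c_i\Delta_i,\ f_i\Delta_i)+m_iW_i].$$

In both models $C$ is convex.

The second is the least *production-inventory cost* $PI(\bar W)$. Put $D_i=d_1+\dots+d_i-v_0$, so that $v_i=x_1+\dots+x_i-D_i$. An integer schedule $\bar x$ is feasible for $\bar W$ exactly when

$$0\le x_i\le W_i,\qquad x_1+\dots+x_i\ge D_i\qquad i=1,\dots,N\tag{2.1}$$

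and, if $v_N$ is prescribed, its total output is $D_N+v_N$. Its cost $\sum_i[p_ix_i+h_iv_i]$ is an affine function of $\bar x$. There are finitely many feasible schedules, and $PI(\bar W)=+\infty$ if there are none.

Barchi describes a plan by its *overcapacities*

$$y_0=v_0,\qquad y_i=y_{i-1}+W_i-d_i,$$

which determine $\bar W$ and are determined by it. He requires $y_i\ge0$ and $W_i\ge L_i$, where

$$L_i=W_{i-1}\ \text{ in the CPI model},\qquad L_i=0\ \text{ in the CIDPI model}.$$

Thus, given the earlier periods, the *lower bound* on $y_i$ is

$$y_i\ \ge\ \max\,[\,0,\ y_{i-1}+L_i-d_i\,].\tag{2.2}$$

These are the bounds (2.4) and (2.12) of the thesis, together with $y_i\ge0$.

Now fix a period $j$ and integers $y_1,\dots,y_j$ satisfying (2.2). For $n=0,1,2,\dots$, replace $y_j$ by $y_j+n$ and set $y_{j+1},\dots,y_N$ in turn at their lower bounds. Call the resulting plan $\bar W(n)$. Its optimal total cost is

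$$T(y_j+n)=C(\bar W(n))+PI(\bar W(n)).$$

### II.2 Properties of the Optimal Cost

**Lemma 2.1** If $\bar W,\bar W',\bar W''$ are non-negative integer vectors with $\bar W'+\bar W''=2\bar W$, then

$$2\,PI(\bar W)\le PI(\bar W')+PI(\bar W'').$$

*Proof:* Assume the right-hand side is finite, and take optimal schedules $\bar x'$ and $\bar x''$ for $\bar W'$ and $\bar W''$. Line up all the units they produce in order of production period. Deal these units alternately to two new schedules $\bar a$ and $\bar b$, each unit keeping its period. From any run of consecutive units, $\bar a$ and $\bar b$ receive numbers that differ by at most one. Therefore:

1. The units of period $i$ form a run of length at most $2W_i$, so each schedule receives at most $W_i$ of them.
2. The units of periods $1,\dots,i$ form a run of length at least $2D_i$, so each receives at least $D_i$ of them.
3. If $v_N$ is prescribed, the whole line has length $2(D_N+v_N)$, so each receives exactly $D_N+v_N$.

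Both schedules are thus feasible for $\bar W$, and each costs at least $PI(\bar W)$. Since $\bar a+\bar b=\bar x'+\bar x''$ and cost is affine, together they cost $PI(\bar W')+PI(\bar W'')$.

QED

**Theorem 2.1** (Barchi's Theorems 2.3 and 2.6) In either model, suppose that the lower bounds at which $y_{j+1},\dots,y_N$ are set for $n=0$ are positive. Then $T(y_j+n)$ is convex in $n$ on $\{0,1,2,\dots\}$. That is,

$$2\,T(y_j+n)\le T(y_j+n-1)+T(y_j+n+1)\qquad n=1,2,3,\dots\tag{2.3}$$

*Proof:* By (2.2), a positive $y_i$ is at its lower bound exactly when $W_i=L_i$. So $\bar W(0)$ has $W_i=L_i$ for all $i>j$.

Let $\bar e$ be the 0-1 vector with ones in periods $j,\dots,N$ for the CPI model, and in period $j$ alone for the CIDPI model. Adding $n\bar e$ to $\bar W(0)$ leaves $y_1,\dots,y_{j-1}$ unchanged and raises $y_j$ by $n$. For $i>j$ it keeps $y_i$ positive and keeps $W_i=L_i$, so $y_i$ is still at its lower bound. Hence

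$$\bar W(n)=\bar W(0)+n\bar e,$$

and $\bar W(n-1)+\bar W(n+1)=2\bar W(n)$. Inequality (2.3) now holds for $PI$ by Lemma 2.1 and for $C$ by convexity, and so for their sum.

QED

*Remark:* Capacity does not fall as $n$ grows, so once $T$ is finite it remains finite. From that point on, (2.3) says that the successive differences of $T$ are non-decreasing.

For $j=N$ the hypothesis is empty, which gives the following.

**Corollary 2.1.1** In either model, $T(y_N+n)$ is convex in $n$ on $\{0,1,2,\dots\}$.

Two examples illustrate the dealing step and the need for the hypothesis. Both have $v_0=v_N=0$.

*Example 1:* Let $\bar d=(1,1,4)$. The schedule $(2,2,2)$ is feasible for capacity 2 in every period, and $(1,1,4)$ is feasible for capacity 4. Their average is not an integer vector. Listed by period, their units are

$$1,1,1,2,2,2,3,3,3,3,3,3.$$

Dealing gives $(2,1,3)$ and $(1,2,3)$, both feasible for capacity 3.

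*Example 2:* In the CPI model take $N=2$, $j=1$, $W_0=0$, $\bar d=(0,4)$ and $y_1=0$, so that the lower bound on $y_2$ is zero. Let $h_1=1$ and let all other costs vanish. For $n=1,2,3$ the plans are $(1,3)$, $(2,2)$, $(3,3)$, with optimal costs $1,2,1$. The hypothesis of Theorem 2.1 therefore cannot simply be omitted.

## Chapter III

### III.1 Conclusions

The theorem rests on two facts. Positive lower bounds make the capacity plan move along a straight line, and two integer schedules can be redealt into two integer schedules for the plan midway between theirs. No fractional solution appears, so no integrality result is required. The only condition on the cost coefficients that was used is $f_i<c_i$, and only in the CIDPI model. They need not be integer, non-negative or monotone.

### III.2 Extensions

Lemma 2.1 also holds with the block capacity and multiple shifts of Barchi's Chapter III. There each shift has its own unit cost and can make up to $kW_i$ units in period $i$, for a fixed positive integer $k$. Order the units first by period and then by shift, and let each keep its shift when dealt. The units of one shift in period $i$ form a run of length at most $2kW_i$, so each new schedule receives at most $kW_i$ of them. The rest of the proof is unchanged.
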